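# A Short Proof of the Quantum Speedup for Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wan, Zhang, Sun and Lui showed that a quantum computer can find an $\epsilon$-saddle point of a convex-concave function on $\mathbb R^d$ with $\tilde{\mathcal O}(d+d^{2/3}L_2^{2/3}R^2\epsilon^{-2/3})$ function value queries. Here $L_2$ is the Lipschitz constant of the Hessian and $R$ bounds the initial distance to a solution. We give a simpler proof of this bound under the same assumptions. The idea is to confine the Newton step to a ball of fixed radius and to normalize the extragradient step to the same radius. The error of a reused Hessian is then bounded in advance, and a single telescoping sum finishes the proof. We also recover the strongly-convex-strongly-concave bound and give a separate short analysis of the original step size rule.

## 1 Introduction

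Let $h(x,y)$ be convex in $x$ and concave in $y$. The problem studied here is
$$\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n}h(x,y),\tag{1}$$
a standard model for zero-sum games and robust learning. We write $d=m+n$, $z=(x,y)$ and $f(z)=h(x,y)$. An algorithm may only evaluate $f$.

On a classical computer, $\mathcal O(d\epsilon^{-1})$ evaluations suffice when $f$ is smooth [15]. If Hessians are available, the Newton proximal extragradient method needs only $\mathcal O(\epsilon^{-2/3})$ iterations [11]. Building on the lazy Hessians of Doikov et al. [6], Chen et al. [4] showed that one Hessian can serve for $d$ iterations, at the price of $\mathcal O(d^{2/3}\epsilon^{-2/3})$ iterations in total.

On a quantum computer, a gradient costs $\tilde{\mathcal O}(1)$ evaluations [8, 2]. Liu et al. [9] combined this fact with an inexact version of the method in [4]. Their main result [9, Theorem 4.5] is the query bound $\tilde{\mathcal O}(d+d^{2/3}L_2^{2/3}R^2\epsilon^{-2/3})$.

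Most of the work in [4, 9] comes from cubic regularization, which produces steps of unknown length. The error of an old Hessian depends on all the steps taken since it was computed, and this error in turn affects the next step. The averaging weights, and in [9] the admissible estimation errors, also depend on the step lengths. This raises a question:

*Can the step length be fixed in advance, so that none of these quantities has to be tracked?*

We show that it can. Our contributions are as follows.

- We prove the query bound of [9] with the same assumptions, solution concept and success probability (Theorem 4.3). The algorithm keeps the Newton-extragradient structure of [9] and changes its two step size rules. The only imported result is the quantum gradient estimator of [2], which [9] also imports. Table 1 shows what the new rules remove from the analysis.
- Restarting gives the strongly-convex-strongly-concave bound of [9] (Theorem 4.5).
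- Since [9, Theorem 4.5] is phrased for a particular algorithm, Section 5 also proves the query bound for the original step size rule. The proof of Theorem 4.3 does not use that section.

**Table 1:** The steps of the two proofs. Here $\rho$ is the fixed radius and $\lambda_t$ is the regularization parameter.

| Step | Liu et al. [9, Appendix C.3] | This paper |
|---|---|---|
| Distance from the last Hessian | sum of variable step lengths, absorbed epoch by epoch through a partial-sum inequality | at most $d\rho$ by construction |
| Newton point versus next iterate | relative error estimate involving earlier steps | both lie in one ball |
| Total averaging weight | bound on $\sum_t\lambda_t^2$, then Hölder's inequality | equals a preset number, by counting steps |
| Estimation errors | three tolerances, one depending on the trajectory | one constant tolerance |

**Related work.** The ingredients have earlier sources.

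- Fixed-radius trust regions are known to give concise analyses in nonconvex minimization [10, 5]. They have been combined with lazy Hessians in that setting [3, 18], and the bound in the first row of Table 1 appears in [18].
- Reducing a convex problem to subproblems on small balls is the viewpoint of Carmon et al. [1].
- Normalized steps go back to Shor [16]. Solodov and Svaiter [17] and Nesterov [14] also choose the extragradient step size from the new gradient, by projecting onto a separating hyperplane.

Our contribution is to use one radius for both steps of a lazy minimax method, which reduces its analysis to Lemmas 4.1 and 4.2.

We do not claim that the query bound is optimal. Cutting-plane methods solve bounded convex-concave problems with $\tilde{\mathcal O}(d)$ gradient calls [12, 7]. That route rests on a volume reduction theorem and on a duality argument for the averaging weights, neither of which is needed here.

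## 2 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbb B_r(z)$ is the closed ball of radius $r$ around $z$. The setting is that of [9].

**Assumption 2.1.** The function $h$ is convex in $x$ and concave in $y$.

**Assumption 2.2.** The maps $f$, $\nabla f$ and $\nabla^2f$ are Lipschitz with positive constants $L_0$, $L_1$ and $L_2$.

As in [9], we fix a saddle point $z^*=(x^*,y^*)$ and are given a point $z_0$ and a number $R>0$ with $\|z_0-z^*\|\le R$. For $z=(x,y)$ and $u=(x',y')$, put
$$\Phi(z,u)=h(x,y')-h(x',y),\qquad F(z)=\big(\nabla_xh(x,y),\,-\nabla_yh(x,y)\big).$$
The Jacobian $\nabla F$ is the Hessian of $f$ with some rows negated, so it is $L_2$-Lipschitz.

**Definition 2.3** ([13, 9])**.** The restricted gap is
$$\mathrm{Gap}(z;\beta)=\max\{\Phi(z,u):u\in\mathbb B_\beta(x^*)\times\mathbb B_\beta(y^*)\}.$$
A point $z\in\mathbb B_\beta(x^*)\times\mathbb B_\beta(y^*)$ is an $\epsilon$-saddle point if $\mathrm{Gap}(z;\beta)\le\epsilon$, where $\beta=\Omega(\|z_0-z^*\|)$.

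We take $\beta=4R$. Every $u$ in the maximum then satisfies $\|u-z_0\|\le(4\sqrt2+1)R\le7R$. The following facts are standard.

**Proposition 2.4.** *Under Assumptions 2.1 and 2.2, $\Phi(\cdot,u)$ is convex, and for all $z,u,s\in\mathbb R^d$,*
$$\Phi(z,z^*)\ge0,\qquad\Phi(z,u)\le\langle F(z),z-u\rangle,\qquad\langle\nabla F(z)s,s\rangle\ge0.$$

**Definition 2.5.** A query is one use of the unitary $U_f:|z\rangle|b\rangle\mapsto|z\rangle|b\oplus f(z)\rangle$. The oracle has accuracy $\epsilon_0$ if the value it writes is always within $\epsilon_0$ of $f(z)$.

As in [9], the cost of an algorithm is its number of queries, and the oracle is available at the accuracy the algorithm requests.

## 3 Gradient and Hessian Estimation

The estimators are essentially those of [9]: a median of runs of Jordan's algorithm, and finite differences. We prove the two facts we need in Appendix A.

### 3.1 Quantum Gradient Estimator

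**Lemma 3.1** (Chakrabarti et al. [2, Lemma 2.2])**.** *Let $f$ be $L_0$-Lipschitz with $L_1$-Lipschitz gradient, and let $U_f$ have accuracy $\epsilon_0>0$. Given $z$, a quantum algorithm making $\mathcal O(1)$ queries outputs a vector $\tilde g$ such that, for each coordinate $i$,*
$$\Pr\big(|\tilde g_i-\partial_if(z)|>1500\sqrt{dL_1\epsilon_0}\big)\le1/3.$$

**Lemma 3.2.** *Let Assumption 2.2 hold, let $\tau>0$ and $p\in(0,1)$, and let $U_f$ have accuracy $\tau^2/(1500^2d^2L_1)$. With $\mathcal O(\log(2d/p))$ queries one can compute a vector $G(z)$ such that $\|G(z)-F(z)\|\le\tau$ with probability at least $1-p$.*

We say that a call to $G$ is *accurate* if this inequality holds.

### 3.2 Hessian Estimator

**Lemma 3.3.** *Let Assumption 2.2 hold and let $\rho>0$. Let $B$ be the matrix with columns $(G(z+\rho e_i)-G(z))/\rho$, where $e_1,\dots,e_d$ is the standard basis. If the calls are accurate, then*
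$$\|B-\nabla F(z)\|\le\sqrt d\,\big(L_2\rho/2+2\tau/\rho\big).$$

## 4 Minimax Optimization with Steps of Fixed Length

Section 4.1 proves the main theorem, and Section 4.2 derives the strongly-convex-strongly-concave case. The proofs are in Appendix B.

### 4.1 Convex-Concave Problems

The exponents can be read off before any calculation. If all steps have length at most $\rho$, a Hessian that is $d$ steps old has error $\mathcal O(dL_2\rho)$. On a ball of radius $\rho$, this costs $\mathcal O(dL_2\rho^3)$ in the gap. Normalized steps need $\mathcal O(R^2/\rho^2)$ iterations, and setting $dL_2\rho^3\approx\epsilon$ gives the bound.

Accordingly, we set
$$T=\big\lceil144(dL_2)^{2/3}R^2\epsilon^{-2/3}\big\rceil,\quad\rho=\frac{2R}{\sqrt T},\quad\gamma=dL_2\rho,\quad\eta=8\gamma\rho^2,\quad A=\frac{R^2}{\eta}.\tag{2}$$
Every call to $G$ uses the tolerance $\tau=L_2\rho^2/(5T)$ and the failure probability $p=\delta/(3T+d)$.

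> **Algorithm 1** $(z_0,R,\epsilon,\delta)$
>
> For $t=0,\dots,T-1$:
>
> 1. Set $g_t=G(z_t)$.
> 2. If $d$ divides $t$, form the matrix $B$ with columns $(G(z_t+\rho e_i)-g_t)/\rho$ and set $H=B+\gamma I$. Abort if $H+H^\top$ is not positive definite.
> 3. *Newton step.* Let $\lambda_t$ be the least $\lambda\ge0$ with $\|(H+\lambda I)^{-1}g_t\|\le\rho$. Set $s_t=-(H+\lambda_tI)^{-1}g_t$ and $w_t=z_t+s_t$.
> 4. *Extragradient step.* Set $v_t=G(w_t)$ and $z_{t+1}=z_t-a_tv_t$, where $a_t=\min\{\rho/\|v_t\|,\ A-\sum_{i<t}a_i\}$ and $\rho/0=\infty$.
>
> Return $\bar z=A^{-1}\sum_{t<T}a_tw_t$.

When $H+H^\top$ is positive definite, the norm in line 3 is continuous on $\lambda\ge0$ and tends to zero. Hence $\lambda_t$ exists, and
$$\lambda_t=0\quad\text{or}\quad\|s_t\|=\rho.\tag{3}$$
Line 4 takes steps of length exactly $\rho$ until the budget $A$ for the weights runs out. In particular, $w_t$ and $z_{t+1}$ both lie in $\mathbb B_\rho(z_t)$.

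The first lemma collects every source of error in the constant $\eta$.

**Lemma 4.1.** *Under Assumptions 2.1 and 2.2, suppose that all calls to $G$ are accurate. Then Algorithm 1 does not abort, and for all $t<T$ and $u\in\mathbb B_{7R}(z_0)$,*
$$\Phi(w_t,u)\le\langle v_t,z_{t+1}-u\rangle+\eta.$$

After multiplication by $a_t$, the inner product on the right telescopes.

**Lemma 4.2.** *Under the hypotheses of Lemma 4.1, $\|\bar z-z^*\|\le4R$ and $\mathrm{Gap}(\bar z;4R)\le27\eta$.*

Counting the calls to $G$ gives the main theorem.

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold, and let $R\ge\|z_0-z^*\|$, $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-saddle point. Its number of queries to $U_f$ is*
$$\mathcal O\Big((d+T)\log\frac{d+T}{\delta}\Big)=\tilde{\mathcal O}\big(d+d^{2/3}L_2^{2/3}R^2\epsilon^{-2/3}\big).$$

*Remark 4.4.* The simplification does not rely on a harder subproblem or a finer oracle.

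- For $s=(H+\lambda I)^{-1}g_t$ we have $\frac{\mathrm d}{\mathrm d\lambda}\|s\|^2=-2\langle s,(H+\lambda I)^{-1}s\rangle\le0$. So line 3 is a monotone search over one scalar, as is the cubic step in [4, 9].
- The oracle accuracy we request is $\Theta(L_2^2R^4/(d^2L_1T^4))$. In its dependence on $d$ and $\epsilon$, this is no finer than the accuracy $\mathcal O(R^8/(d^4L_1^2T^4))$ prescribed in [9, Theorem 4.5].

### 4.2 Restarts for Strongly-Convex-Strongly-Concave Problems

The usual restart argument gives the counterpart of [9, Theorem 4.8]. We display the dependence on $R$, which that statement suppresses.

**Theorem 4.5.** *Let Assumption 2.2 hold, let $h$ be $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, and let $0<\epsilon<R^2$. With probability at least $1-\delta$, restarting Algorithm 1 finds $z$ with $\|z-z^*\|^2\le\epsilon$ using $\tilde{\mathcal O}(d+(dL_2R/\mu)^{2/3})$ queries.*

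## 5 Extension to the Original Step Size Rule

For completeness, we also treat the iteration of [9, Algorithm 4]. In this section $T$ is any positive integer, and
$$\sigma=R/\sqrt T,\qquad M=dL_2/\sqrt3,\qquad c=1+10^{-1/2},\qquad\pi(t)=t-(t\bmod d).$$
With the parameters of [9, Theorem 4.5], the iteration reads
$$(H_{\pi(t)}+\lambda_tI)s_t=-g_t,\quad\lambda_t=6(M\|s_t\|+c\sigma),\quad w_t=z_t+s_t,\quad z_{t+1}=z_t-\frac{v_t}{\lambda_t}.\tag{4}$$
Its output $\bar z$ is the average of the $w_t$ with weights proportional to $1/\lambda_t$. The tolerances used in [9, Appendix C.4] are
$$\|H_{\pi(t)}-\nabla F(z_{\pi(t)})\|\le\sigma,\quad\|g_t-F(z_t)\|\le\frac{\sigma^2}{10},\quad\|v_t-F(w_t)\|\le\frac{\sigma^2}{10}\min\Big\{\frac12,\frac{\lambda_t}{\|w_t-z_0\|+R}\Big\}.\tag{5}$$
The cost of $G$ does not depend on its tolerance. Lemmas 3.2 and 3.3, with a small enough difference step and tolerance, therefore achieve (5) with probability at least $1-\delta$ using $\tilde{\mathcal O}(d+T)$ queries.

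The step lengths now vary and have to be tracked. Appendix C follows the scheme of [4, 9], but replaces the epoch-by-epoch accounting with one triangle inequality over the whole run.

**Proposition 5.1.** *Under Assumptions 2.1 and 2.2, relations (4) and (5) imply $\|\bar z-z^*\|\le4R$ and*
$$\mathrm{Gap}(\bar z;4R)\le51(9M+4)R^3/T^{3/2}.$$

For the choice $T=\lceil(3456^{1/3}M^{2/3}+4^{2/3})R^2\epsilon^{-2/3}\rceil$ in [9], this is at most $51\epsilon$. Calling that algorithm with target accuracy $\epsilon/51$ thus gives an $\epsilon$-saddle point, which changes only the numerical constant in its iteration count.

## 6 Conclusion

With one radius for the Newton and extragradient steps, the quantum speedup of [9] follows from a local inequality and a telescoping sum. Quantum computation enters only through Lemma 3.2, so the same proof shows that $3T+d$ inexact classical gradients suffice. The radius depends on $L_2$, $R$ and $\epsilon$, and we leave open whether an adaptive radius admits an equally short analysis.

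## A The Proofs of Sections 2 and 3

### A.1 The Proof of Proposition 2.4

Convexity of $\Phi(\cdot,u)$ follows from Assumption 2.1, and $\Phi(z,z^*)\ge0$ follows from the definition of a saddle point. The upper bound on $\Phi$ is the sum of the tangent inequalities
$$h(x,y')-h(x,y)\le\langle\nabla_yh(x,y),y'-y\rangle,\qquad h(x,y)-h(x',y)\le\langle\nabla_xh(x,y),x-x'\rangle.$$
In $\langle\nabla F(z)s,s\rangle$ the mixed terms cancel, leaving $s_x^\top\nabla^2_{xx}h\,s_x-s_y^\top\nabla^2_{yy}h\,s_y\ge0$. ∎

### A.2 The Proof of Lemma 3.2

Run the algorithm of Lemma 3.1 independently $k$ times, where $k$ is the least odd integer with $k\ge18\ln(d/p)$, and take coordinatewise medians. A median has error above $\tau/\sqrt d$ only if at least half of the runs do. By Hoeffding's inequality, this has probability at most $e^{-k/18}\le p/d$. Take a union bound over the coordinates, and negate the last $n$ coordinates to obtain $G(z)$. ∎

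### A.3 The Proof of Lemma 3.3

Taylor's theorem gives $\|F(z+\rho e_i)-F(z)-\rho\nabla F(z)e_i\|\le L_2\rho^2/2$. So each column of $B-\nabla F(z)$ has norm at most $L_2\rho/2+2\tau/\rho$. The spectral norm is at most the Frobenius norm. ∎

## B The Proofs of Section 4

### B.1 The Proof of Lemma 4.1

Let $z'$ be the iterate at which the current $H$ was formed. Since $\tau\le L_2\rho^2/5$, Lemma 3.3 gives $\|B-\nabla F(z')\|<\gamma$. By Proposition 2.4, $H=B+\gamma I$ has positive definite symmetric part, so the algorithm does not abort. Also $\|H-\nabla F(z')\|\le2\gamma$.

At most $d-1$ steps separate $z'$ from $z_t$, so the segment $[z_t,w_t]$ lies within $d\rho$ of $z'$. Hence $\|\nabla F-H\|\le3\gamma$ along this segment, and
$$\|v_t+\lambda_ts_t\|=\|v_t-g_t-Hs_t\|\le3\gamma\rho+2\tau\le\tfrac72\gamma\rho.$$
By (3) and $\|z_{t+1}-z_t\|\le\rho$,
$$\lambda_t\langle s_t,w_t-z_{t+1}\rangle=\lambda_t\big(\|s_t\|^2-\langle s_t,z_{t+1}-z_t\rangle\big)\ge0.$$
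Since $\|w_t-z_{t+1}\|\le2\rho$, these two facts give
$$\langle v_t,w_t-z_{t+1}\rangle\le\langle v_t+\lambda_ts_t,w_t-z_{t+1}\rangle\le7\gamma\rho^2.$$

Finally, $R\le T\rho/2$ gives $\|w_t-u\|\le T\rho+7R\le5T\rho$, so $\tau\|w_t-u\|\le\gamma\rho^2$. By Proposition 2.4,
$$\Phi(w_t,u)\le\langle F(w_t),w_t-u\rangle\le\langle v_t,w_t-u\rangle+\gamma\rho^2\le\langle v_t,z_{t+1}-u\rangle+8\gamma\rho^2.\qquad∎$$

### B.2 The Proof of Lemma 4.2

Since $a_tv_t=z_t-z_{t+1}$,
$$2a_t\langle v_t,z_{t+1}-u\rangle=\|z_t-u\|^2-\|z_{t+1}-u\|^2-\|z_{t+1}-z_t\|^2.$$
Multiply Lemma 4.1 by $2a_t\ge0$ and sum, using $\eta\sum_ta_t\le\eta A=R^2$. For all $k\le T$ and $u\in\mathbb B_{7R}(z_0)$, we obtain
$$2\sum_{t<k}a_t\Phi(w_t,u)+\|z_k-u\|^2+\sum_{t<k}\|z_{t+1}-z_t\|^2\le\|z_0-u\|^2+2R^2.\tag{6}$$

First take $u=z^*$. Every term on the left is nonnegative, and the right side is at most $3R^2$. If $\sum_{t<T}a_t<A$, then all $T$ steps have length $\rho$, which is impossible because $T\rho^2=4R^2$. Hence $\sum_{t<T}a_t=A$, and $\bar z$ is a convex combination of the $w_t$. Moreover,
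$$\|w_t-z^*\|\le\|z_t-z^*\|+\rho\le\sqrt3R+2R\le4R,$$
so $\|\bar z-z^*\|\le4R$.

Now take any $u\in\mathbb B_{7R}(z_0)$. Jensen's inequality and (6) give $2A\,\Phi(\bar z,u)\le49R^2+2R^2$. As $A=R^2/\eta$, we conclude that $\Phi(\bar z,u)\le27\eta$. ∎

### B.3 The Proof of Theorem 4.3

The algorithm calls $G$ at most $2T+d\lceil T/d\rceil\le3T+d$ times, so Lemma 3.2 gives the query count. Conditional on the past, each call is inaccurate with probability at most $\delta/(3T+d)$. Thus all calls are accurate with probability at least $1-\delta$. On this event Lemma 4.2 applies, and by (2),
$$\mathrm{Gap}(\bar z;4R)\le27\eta=\frac{1728\,dL_2R^3}{T^{3/2}}\le\epsilon.\qquad∎$$

### B.4 The Proof of Theorem 4.5

Strong convexity and concavity give $\frac\mu2\|z-z^*\|^2\le\Phi(z,z^*)\le\mathrm{Gap}(z;\beta)$. Suppose the current point is within $r\le R$ of $z^*$. A successful run of Algorithm 1 with distance bound $r$ and accuracy $\mu r^2/8$ then returns a point within $r/2$ of $z^*$. It takes $T=\lceil144(8dL_2r/\mu)^{2/3}\rceil$ iterations.

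Perform $K=\lceil\log_4(R^2/\epsilon)\rceil$ such runs, with $r=R,R/2,\dots$ and failure probability $\delta/K$ each. Theorem 4.3 and a union bound give the claim. ∎

## C The Proof of Section 5

### C.1 The Proof of Proposition 5.1

Put $q_t=z_{t+1}-w_t$ and $D_t=\sum_{i=t-d+1}^{t}(\|s_i\|+\|q_i\|)$, where terms with negative index are zero. The segment $[z_t,w_t]$ lies within $D_t$ of $z_{\pi(t)}$. By (4) and (5),
$$\lambda_t\|q_t\|=\|v_t-g_t-H_{\pi(t)}s_t\|\le(L_2D_t+\sigma)\|s_t\|+\sigma^2/5.$$
Since $\lambda_t\ge6M\|s_t\|$ and $\lambda_t\ge6\sigma$, it follows that
$$\|q_t\|\le\frac{3}{10d}D_t+\frac16\|s_t\|+\frac{\sigma}{30}.$$

For $k\le T$, let $S_k=(\sum_{t<k}\|s_t\|^2)^{1/2}$ and $Q_k=(\sum_{t<k}\|q_t\|^2)^{1/2}$. The sequence $(D_t)$ is a sum of $d$ shifts of $(\|s_t\|+\|q_t\|)$. The triangle inequality in $\mathbb R^k$ therefore gives
$$Q_k\le\tfrac3{10}(S_k+Q_k)+\tfrac16S_k+\tfrac1{30}R.$$
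Hence $Q_k\le\frac23S_k+\frac13\cdot\frac R7$, and by convexity $Q_k^2\le\frac23S_k^2+R^2/147$.

For $u\in\mathbb B_{7R}(z_0)$, relations (4) and (5) give
$$2\lambda_t^{-1}\langle v_t,w_t-u\rangle=\|z_t-u\|^2-\|z_{t+1}-u\|^2+\|q_t\|^2-\|s_t\|^2,$$
$$2\lambda_t^{-1}\|v_t-F(w_t)\|\,\|w_t-u\|\le7\sigma^2/5.$$
Summing and using Proposition 2.4, we obtain
$$2\sum_{t<k}\lambda_t^{-1}\Phi(w_t,u)+\|z_k-u\|^2+\tfrac13S_k^2\le\|z_0-u\|^2+2R^2.\tag{7}$$

Taking $u=z^*$ gives $S_k\le3R$ and $\|z_k-z^*\|\le\sqrt3R$. Thus $\|w_t-z^*\|\le\|z_{t+1}-z^*\|+Q_T\le4R$, and the same bound holds for $\bar z$. By the Cauchy–Schwarz inequality,
$$\sum_{t<T}\lambda_t\le(18M+8)R\sqrt T,\qquad\sum_{t<T}\frac1{\lambda_t}\ge\frac{T^2}{\sum_{t<T}\lambda_t}\ge\frac{T^{3/2}}{(18M+8)R}.$$
Jensen's inequality and (7) now yield
$$\Phi(\bar z,u)\le\frac{51R^2}{2\sum_{t<T}\lambda_t^{-1}}\le\frac{51(9M+4)R^3}{T^{3/2}}.\qquad∎$$
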